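# The Perceptron Is Asymptotically an Exact Bayesian Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference with linear classifiers calls for samples from the uniform distribution on *version space*, the set of classifiers without training error. Large scale Bayes point machines substitute the outputs of randomised perceptron runs, a shortcut regarded as cheap but inexact. We prove that it becomes exact for large training samples. The dimension $d$ is fixed, the inputs have a density that does not vanish on the decision boundary, and the ordinary perceptron is shown randomly drawn training examples until it is consistent with all $m$ of them. Given the training sample, the classifier at which it halts is asymptotically uniform on version space. No noise is injected and no step size is tuned. We also determine the limit law of the number of mistakes. It is a Weibull law, independent of the output, whose scale is set by the volume of version space. The number of mistakes has exact order $m^{2(d-1)/(d+1)}$, polynomially below Novikoff's bound. As a consequence, averaging perceptrons recovers the centre of mass of version space, and voting recovers the Bayes classification strategy, up to an error of smaller order than $1/m$.

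## 1. Introduction

A linearly separable training sample can be used in two ways. One may search for a single consistent classifier, as the perceptron does (Rosenblatt, 1958), or one may average over all consistent classifiers, as Bayesian inference prescribes. The Bayes point machine of Herbrich, Graepel and Campbell (2001) follows the second route and returns the centre of mass of version space. The difficulty lies in the sampling. Besides a billiard method going back to Ruján (1997), those authors used a suggestion of Watkin (1993): train several perceptrons on randomly ordered data and treat the results as posterior samples. They pointed out that this cannot be exact for a given training sample. Yet their perceptrons had nearly the same distribution of test errors as the classifiers produced by a Gibbs sampler.

Whether a plain stochastic optimiser, stopped at zero training error, samples the posterior has since become a general question. For neural networks the evidence is empirical and still under discussion (Mingard et al., 2021; Pakman et al., 2026). The familiar theoretical links between optimisation and sampling rely on injected noise (Welling and Teh, 2011) or on diffusion approximations with tuned step sizes (Mandt et al., 2017). For linear classifiers, the best known theorem on implicit bias points the other way: gradient descent on the logistic loss selects the single classifier of maximal margin (Soudry et al., 2018).

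In this paper we show that the perceptron does sample the posterior, in the limit of many examples in fixed dimension. The statement is conditional on the training sample, so the only randomness is the choice of the example to be presented next. The input distribution need not have any symmetry.

One might expect an algorithm that halts on entering version space to halt near the boundary. However, the steps of the perceptron shrink so slowly that it halts while they are still polynomially larger than version space. It jumps over version space many times and finally lands inside by chance. The landing point is therefore uniform, and the waiting time measures the volume of the target.

This also settles how many mistakes the perceptron makes on such data. The margin is $O(1/m)$, so the bound of Novikoff (1962) is at least of order $m^2$. Analyses of the perceptron on fresh examples suggest the same order, since they give an error of about $t^{-1/2}$ after $t$ updates (Baum, 1990; Biehl and Riegler, 1994; Barkai et al., 1995; Dasgupta et al., 2009). The true order is $m^{2/3}$ in the plane, $m$ in three dimensions and $m^{2(d-1)/(d+1)}$ in general. To our knowledge neither this order nor the law of the halting point was known.

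The $t^{-1/2}$ scaling just mentioned is our starting point, and the treatment of a hitting time through a hazard rate and the absence of quick returns is classical (Aldous, 1989). The main obstacle is that the perceptron keeps reusing the examples that define its target. We overcome it by a local limit theorem that holds for a fixed training sample and all starting points at once. It is similar in spirit to results on random walks with randomly chosen generators (Dou and Hildebrand, 1996), and its proof uses the decomposition of Hoeffding (1948).

Section 2 states the main theorem and its consequences. Section 3 derives the theorem from four lemmas, and Section 4 discusses its scope. The longer proofs are collected in the appendix.

We write $\mathbf P$, $\mathbf E$ and $\mathbf I$ for probability, expectation and the indicator function. A subscript $\boldsymbol z$ means that the training sample is held fixed. The Lebesgue measure of $A$, or its cardinality if $A$ is finite, is $|A|$, and $a_-:=\max(-a,0)$. Positive constants $c,C$ may change from line to line and never depend on $m$. The symbol $\Lambda$ stands for a factor of the form $C(\log m)^C$. Limits are taken as $m\to\infty$ unless stated otherwise.

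## 2. A Bayesian Consideration of the Perceptron

Fix $d\ge2$ and a unit vector $w^*\in\mathbb R^d$. The inputs $x_1,\dots,x_m$ are drawn independently from a density $p$ and labelled by $y_i=\operatorname{sign}\langle x_i,w^*\rangle$. Only the signed examples $z_i:=y_ix_i$ matter, and we write $\boldsymbol z=(z_1,\dots,z_m)$.

### 2.1 Posterior and Algorithm

**Definition 1 (Version Space and Posterior)** *The* version space *is*
$$V(\boldsymbol z):=\{w:\ \|w\|=1,\ \langle w,z_i\rangle>0\text{ for all }i\}.$$
*Its surface measure is $\operatorname{vol}(\boldsymbol z)$, and the uniform distribution on it is $\mathbf U_{\boldsymbol z}$. The* centre of mass *$w_{\rm cm}$ is the mean of $\mathbf U_{\boldsymbol z}$, scaled to unit length.*

Under the uniform prior on the sphere, $\mathbf U_{\boldsymbol z}$ is the posterior and $\operatorname{vol}(\boldsymbol z)$ is proportional to the evidence. The *Bayes classification strategy* predicts the label of larger posterior probability.

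**Definition 2 (Random Perceptron)** *Let $M(w):=\{i:\langle w,z_i\rangle\le0\}$ and $w_0:=0$. As long as $M(w_t)\ne\emptyset$, choose $i$ uniformly from $M(w_t)$ and put $w_{t+1}:=w_t+z_i$. The first $t$ with $M(w_t)=\emptyset$ is denoted by $T$.*

This is the ordinary perceptron with examples drawn from the training sample with replacement, observed at its mistakes. It is also Algorithm 1 of Herbrich et al. (2001) with the permutation redrawn after each update. By Novikoff's theorem $T$ is finite.

**Definition 3 (Regular Problem)** *The pair $(p,w^*)$ is* regular *if*

1. *$p(x)\le Ce^{-c\|x\|}$ for all $x$, and*
2. *$p$ is continuous at almost every point of the hyperplane $\langle x,w^*\rangle=0$, with respect to $(d-1)$-dimensional measure, and is positive at one or more of these points of continuity.*

Every non-degenerate Gaussian, and every finite mixture of these, is regular for all targets. So is the uniform distribution on a convex body whose interior meets the decision boundary.

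### 2.2 The Sampling Theorem

**Theorem 4 (Exactness of Perceptron Sampling)** *For every regular problem there is a constant $\kappa>0$ such that*
$$\sup_{\mathcal C}\ \sup_{t\ge0}\ \Big|\,\mathbf P_{\boldsymbol z}\big(w_T\in\mathcal C,\ T>t\big)-\mathbf U_{\boldsymbol z}(\mathcal C)\,\exp\!\big(-\kappa\operatorname{vol}(\boldsymbol z)\,t^{(d+1)/2}\big)\Big|\ \longrightarrow\ 0$$
*in probability over the draw of $\boldsymbol z$. Here $\mathcal C$ ranges over all convex cones in $\mathbb R^d$.*

The constant is given in (5) below. The case $t=0$ is the sampling statement. The classifiers that give prescribed labels to a finite test set form a convex cone. Hence the perceptron produces every labelling of every test set with asymptotically its posterior probability, even if the test points are chosen after seeing $\boldsymbol z$. Some restriction on $\mathcal C$ is necessary, because the law of $w_T$ given $\boldsymbol z$ is discrete.

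**Corollary 5 (Number of Mistakes)** *For a regular problem, $\kappa\operatorname{vol}(\boldsymbol z)T^{(d+1)/2}$ converges in distribution to a standard exponential variable. Both $T/m^{2(d-1)/(d+1)}$ and its reciprocal are bounded in probability.*

This follows from Theorem 4 because $\operatorname{vol}(\boldsymbol z)$ has order $m^{-(d-1)}$, as Lemma 7 will show.

**Corollary 6 (Bayes Point and Bayes Strategy)** *For a regular problem, run the random perceptron $N$ times independently on the same training sample, where $N=N(m)\to\infty$ arbitrarily slowly. Let $\hat w$ be the normalised average of the normalised outputs. Then each of the following, multiplied by $m$, tends to zero in probability:*

1. *the distance $\|\hat w-w_{\rm cm}\|$;*
2. *the probability that $\hat w$ and $w_{\rm cm}$ disagree on a new input;*
3. *the probability that the majority vote of the $N$ outputs and the Bayes classification strategy disagree on a new input.*

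The factor $m$ is what gives the corollary its content, since any two consistent classifiers are within $O(1/m)$ of each other. The proof is in Appendix A.5.

## 3. How the Perceptron Enters Version Space

### 3.1 Coordinates and Scales

Put $k:=d-1$ and let $w^*$ be the last basis vector. We write
$$z=(u,s),\qquad w=(v,h),\qquad u,v\in\mathbb R^k .$$
A signed example has density $f(z)=p(z)+p(-z)$ on $\{s>0\}$. Its boundary value is the even function $g(u):=p(u,0)+p(-u,0)$.

For $h>0$ we call $\theta:=v/h$ the *slope* of $w$. The classifier $w$ errs on $z$ exactly if $\langle\theta,u\rangle+s\le0$. Its generalisation error and the set of consistent slopes are
$$R(\theta):=\mathbf P(\langle\theta,u\rangle+s\le0),\qquad \Theta:=\{\theta:\langle\theta,u_i\rangle+s_i>0\text{ for all }i\}.$$

**Lemma 7 (Size of Version Space)** *We have $c\min(\|\theta\|,1)\le R(\theta)\le C\min(\|\theta\|,1)$. For every $\delta>0$ there is $K_0$ such that, for large $m$ and with probability at least $1-\delta$, the margin of $\boldsymbol z$ is at most $K_0/m$ and*
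$$\{\|\theta\|\le 1/(K_0m)\}\subseteq\Theta\subseteq\{\|\theta\|\le K_0/m\}.\tag{1}$$

Under (1), convexity forces $V(\boldsymbol z)$ into the half-space $h>0$. Surface measure has density $(1+\|\theta\|^2)^{-d/2}$ in the slope coordinate. Up to factors $1+O(m^{-2})$ we may therefore identify $\operatorname{vol}(\boldsymbol z)$ with $|\Theta|$, and $\mathbf U_{\boldsymbol z}$ with the uniform distribution on $\Theta$.

We shall see that $v_t$ stays of order one while $h_t$ grows like $\sqrt t$. The perceptron halts when $v_t$ falls into $h_t\Theta$, a set of volume about $t^{k/2}m^{-k}$. These volumes add up to one after about $n$ steps, where $n^{1+k/2}=m^k$. Accordingly we set
$$n:=m^{2k/(k+2)},\quad \varepsilon:=\frac1{2k+4},\quad \rho:=m^{\varepsilon-1},\quad \ell:=(\log m)^2,\quad H:=\ell^2\sqrt n .$$
Then
$$n^{k/2}m^{-k}=n^{-1},\qquad n^{k/2}\rho^k=n^{-3/4},\qquad H\rho\to0.\tag{2}$$
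Very close to version space only few examples are misclassified, and they are not representative of $f$. We isolate this *near zone* as
$$B:=\{\theta:R(\theta)\le\rho\}\subseteq\{\|\theta\|\le C\rho\}.$$

### 3.2 The Transverse Chain

Fix $v\neq0$, let $h\to\infty$, and draw a fresh example conditioned on being misclassified by $(v,h)$. The pair $(u,\sigma):=(u,hs)$ then has the limiting density
$$\frac{g(u)\,\mathbf I\{0<\sigma<-\langle v,u\rangle\}}{Z(v)},\qquad Z(v):=\int g(u)\langle v,u\rangle_-\,du.\tag{3}$$
This leads to the Markov kernel $Q$ on $\mathbb R^k\setminus\{0\}$ with density
$$q(v,v+u):=\frac{g(u)\langle v,u\rangle_-}{Z(v)}.\tag{4}$$
We write $q_L$ for its $L$-step density. Formula (4) also defines $q(v,0)$, and hence $q_L(v,0)$.

**Lemma 8 (Ergodicity of the Transverse Chain)** *The kernel $Q$ has a unique invariant law $\pi$, all of whose moments are finite. For bounded measurable $\psi$ we have $Q^L\psi\to\pi(\psi)$ as $L\to\infty$, uniformly on bounded sets. In the same sense,*
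$$q_L(v,0)\to\pi_0:=\int q(v',0)\,\pi(dv'),\qquad\text{and}\qquad 0<\pi_0<\infty .$$

An update increases $h^2$ by about $2\sigma$. Under (3) this has mean
$$\chi(v):=\int q(v,v+u)\langle v,u\rangle_-\,du .$$
We define
$$\beta:=\pi(\chi)>0,\qquad \lambda_t:=\pi_0(\beta t)^{k/2},\qquad \kappa:=\frac{2\pi_0\beta^{k/2}}{k+2}.\tag{5}$$
For standard Gaussian inputs in the plane, for example, each step is a Rayleigh variable directed towards the origin. Then $\pi$ is standard normal, $\beta=1$ and $\kappa=\frac23\pi_0\approx0.266$.

### 3.3 A Local Law for a Fixed Training Sample

The chain $Q$ describes $v_t$ on scales of order one, whereas the target $h_t\Theta$ is polynomially small. The next lemma shows that a bounded number of updates smooths the law of the iterate down to that scale, although the updates come from a fixed finite sample.

Let $R_\rho:=\max(R,\rho)$ and
$$\varphi(\theta,z):=\frac{\mathbf I\{\langle\theta,u\rangle+s\le0,\ \|z\|\le\ell\}}{R_\rho(\theta)} .$$
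By a *small cube* we mean a deterministic sequence of axis-parallel cubes $A\subseteq\{\|\theta\|\le C\rho\}$ with side at least $m^{-2}$. Given $A$ and $L$, put
$$F_w(z_1,\dots,z_L):=\mathbf I\{\theta_L\in A\}\prod_{l=1}^L\varphi(\theta_{l-1},z_l),\qquad G_A(w):=\mathbf E F_w .$$
Here $\theta_l$ is the slope of $w+z_1+\dots+z_l$, and the expectation is over independent fresh examples. Let $\mathcal W:=\{w:\|w\|\le H,\ h\ge m^{-2}\}$, and let $\mathbf P^w_{\boldsymbol z}$ refer to the perceptron started at $w$.

**Lemma 9 (Local Law)** *Fix $L\ge L_0:=1+4k/\varepsilon$ and a small cube $A$, and put $\mu:=n^{k/2}|A|$.*

*(a) With probability tending to one, simultaneously for all $w\in\mathcal W$,*
$$\mathbf P^w_{\boldsymbol z}\big(T\ge L,\ \theta_L\in A,\ \theta_0,\dots,\theta_{L-1}\notin B\big)\le G_A(w)+m^{-\varepsilon/4}\mu,$$
$$\mathbf P^w_{\boldsymbol z}\big(T\ge L,\ \theta_L\in A\big)\ge G_A(w)-m^{-\varepsilon/4}\mu .$$

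*(b) $G_A(w)\le C(h+L\ell)^k|A|$, where $C$ does not depend on $L$.*

*(c) If $v_m\to v\neq0$ and $h_m/\sqrt n$ stays in a compact subset of $(0,\infty)$, then $G_A(v_m,h_m)/(h_m^k|A|)\to q_L(v,0)$.*

### 3.4 The Trajectory

Fix $K\ge1$ and $L\ge L_0$, and let $\tau:=\min(T,\lfloor Kn\rfloor)$. We use three terms.

- A time $t\le\tau$ is a *visit* if $t=0$ or $\theta_t\in B$.
- A visit $t$ is a *return* if one of $t-L,\dots,t-1$ is also a visit.
- For $\eta\in(0,1)$, a time $1\le t<\tau$ is *$\eta$-typical* if $\eta\le\|v_t\|\le1/\eta$ and $\|\theta_t\|\le1/\log m$.

**Lemma 10 (Behaviour of the Trajectory)** *There are sets of training samples, of probability tending to one, on which the following hold uniformly.*

*(a) $w_t\in\mathcal W$ for $1\le t\le\tau$, and the expected number of returns is $o(1)$.*

*(b) For each $\eta$, the expected number of times $t<\tau$ that are not $\eta$-typical is at most $C\eta n+o(n)$.*

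*(c) $\mathbf E_{\boldsymbol z}h_\tau^{2k}\le Cn^k$ and $\mathbf E_{\boldsymbol z}\max_{t\le\tau}|h_t^2-\beta t|=o(n)$.*

*The constants $C$ may depend on $K$, but not on $\eta$ or $L$.*

### 3.5 The Hazard Rate

**Proof of Theorem 4** Fix $K_0$, $K$ and $\alpha\in(0,1)$. Partition $\mathbb R^k$ into a grid of cubes of side $\alpha/m$. A bounded number of these meet the ball $\|\theta\|\le K_0/m$. Let $A$ be one of them. It is a small cube, it lies in $B$ for large $m$, and $\mu=\alpha^k/n$ by (2). We first show that
$$\sum_{1\le t\le Kn}\Big|\mathbf P_{\boldsymbol z}(T\ge t,\ \theta_t\in A)-\lambda_t|A|\,\mathbf P_{\boldsymbol z}(T\ge t)\Big|\to0\quad\text{in probability.}\tag{6}$$

Fix $\eta$. By Lemma 8 we can choose $L\ge L_0$ with $|q_L(v,0)-\pi_0|\le\eta$ for $0<\|v\|\le1/\eta$. Consider samples for which Lemmas 9(a) and 10 hold. For $L<t\le Kn$, the Markov property at time $t-L$ gives
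$$\Big|\mathbf P_{\boldsymbol z}(T\ge t,\theta_t\in A)-\mathbf E_{\boldsymbol z}\big[\mathbf I\{T>t-L\}\,G_A(w_{t-L})\big]\Big|\le\mathbf P_{\boldsymbol z}(t\text{ is a return})+m^{-\varepsilon/4}\mu .$$
These errors sum to $o(1)$. The terms $t\le L$ of (6) are also $o(1)$, because a visit at such a time is a return.

Next we replace $G_A(w_t)$ by $\lambda_t|A|$. Call $t<\tau$ *good* if it is $\eta$-typical, $t\ge\eta n$, and $|h_t^2-\beta t|\le\eta_mn$, where $\eta_m\to0$ sufficiently slowly. By Lemma 9(c) and compactness, at good times
$$\big|G_A(w_t)-\lambda_t|A|\big|\le(C\eta+o(1))/n .$$
The number $Y\le Kn$ of other times satisfies $\mathbf E_{\boldsymbol z}Y\le C\eta n+o(n)$ by Lemma 10. By Lemma 9(b), the Cauchy–Schwarz inequality and Lemma 10(c), these times contribute at most
$$C|A|\,\mathbf E_{\boldsymbol z}\big[Y(\sqrt n+h_\tau)^k\big]\le C|A|\,n^{k/2}\,(Kn\,\mathbf E_{\boldsymbol z}Y)^{1/2}\le C\sqrt\eta+o(1).$$
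Finally, replacing $\lambda_{t-L}\mathbf P_{\boldsymbol z}(T>t-L)$ by $\lambda_t\mathbf P_{\boldsymbol z}(T\ge t)$ costs at most $2L\lambda_{Kn}|A|=o(1)$ in total, since both factors are monotone in $t$. The sum in (6) is thus at most $C\sqrt\eta+o(1)$. As $\eta$ was arbitrary, (6) follows.

Now assume (1) and let $S\subseteq\mathbb R^k$ be convex. The events $\{T=t,\theta_T\in S\}$ and $\{T\ge t,\theta_t\in S\cap\Theta\}$ coincide. The convex set $S\cap\Theta$ lies between the union of the grid cubes it contains and the union of those it meets. The volumes of these unions differ by at most $C\alpha m^{-k}$, with $C$ depending only on $K_0$ and $k$. Moreover $\sum_{t\le Kn}\lambda_tm^{-k}$ is bounded. We sum (6) over the cubes and then let $\alpha\to0$. On the event (1) this gives
$$\Delta:=\sup_S\sum_{1\le t\le Kn}\Big|\mathbf P_{\boldsymbol z}(T=t,\theta_T\in S)-\lambda_t\,|S\cap\Theta|\,\mathbf P_{\boldsymbol z}(T\ge t)\Big|\to0\tag{7}$$
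in probability.

Taking $S=\mathbb R^k$ yields
$$\mathbf P_{\boldsymbol z}(T>t)=(1-\lambda_t|\Theta|)\,\mathbf P_{\boldsymbol z}(T>t-1)+e_t,\qquad\sum_{t\le Kn}|e_t|\le\Delta .$$
Since $\lambda_t|\Theta|=O(1/n)$, it follows that, uniformly for $t\le Kn$,
$$\Big|\mathbf P_{\boldsymbol z}(T>t)-\exp\big(-\kappa|\Theta|t^{1+k/2}\big)\Big|\le\Delta+o(1).\tag{8}$$
Comparing (7) for $S$ with (7) for $\mathbb R^k$ gives, for all $t\ge0$,
$$\Big|\mathbf P_{\boldsymbol z}(T>t,\theta_T\in S)-\frac{|S\cap\Theta|}{|\Theta|}\,\mathbf P_{\boldsymbol z}(T>t)\Big|\le2\Delta+\mathbf P_{\boldsymbol z}(T>Kn).$$
By (1) and (8), for $t\ge Kn$ both $\mathbf P_{\boldsymbol z}(T>t)$ and the exponential in (8) are at most $\exp(-cK_0^{-k}K^{1+k/2})+\Delta+o(1)$. Take $S=\{\theta:(\theta,1)\in\mathcal C\}$, and let $m$, then $K$, and then $K_0$ tend to infinity. ∎

## 4. Discussion and Conclusion

We have shown that the random perceptron, run until it halts, is an asymptotically exact sampler of the posterior. This gives a rigorous basis to Watkin's suggestion and to the large scale Bayes point machine. The uniform prior appears nowhere in the algorithm. It emerges because version space is much smaller than the last step.

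The number of mistakes has a Bayesian meaning too. Novikoff's theorem bounds it through the margin, that is, through the largest ball inside version space. Its limit law depends on the sample only through the volume of version space. In particular, if $T_{\rm med}$ is the median number of mistakes over $N\to\infty$ runs, Theorem 4 shows that $(\log2)/(\kappa T_{\rm med}^{(d+1)/2})$ estimates $\operatorname{vol}(\boldsymbol z)$ with vanishing relative error.

The theorem has three limitations.

- **The dimension is fixed.** The last step exceeds the diameter of version space by a factor of order $m^{2/(d+1)}$, and the mechanism needs this factor to be large. The theorem therefore does not cover the high-dimensional experiments of Herbrich et al. (2001).
- **The features must have a density.** This excludes a constant bias feature and feature maps with a lower-dimensional image.
- **Examples are drawn with replacement.** With one permutation repeated cyclically, all sweeps are determined by a single random choice, and our proof does not apply. Whether the same limit holds there remains open.

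## Appendix A. Proofs

### A.1 Elementary Estimates and Proof of Lemma 7

Regularity gives $f(u,s)\le Ce^{-c\|u\|-cs}$ and $g(u)\le Ce^{-c\|u\|}$. For almost every $u$ we have $f(u',s)\to g(u)$ as $(u',s)\to(u,0)$. There is also an open ball $D\subseteq\mathbb R^k\setminus\{0\}$ such that $g\ge c$ on $\pm D:=D\cup(-D)$ and $f\ge c$ on $(\pm D)\times(0,c)$. By compactness of the sphere there are finitely many balls $D_j\subseteq\pm D$ such that every unit vector $e$ satisfies $\langle e,u\rangle\le-c$ on one of them.

Write $[\theta]:=\min(\|\theta\|,1)$. The set of examples misclassified by $\theta\ne0$ contains some $D_j\times(0,c[\theta])$ and is contained in $\{s\le\|\theta\|\|u\|\}$. Hence $c[\theta]\le R(\theta)\le C[\theta]$. Likewise $c\|v\|\le Z(v)\le C\|v\|$.

Let $P_\theta$ be the law of a fresh example conditioned on being misclassified by $\theta$. The same two inclusions show that $u$ has density at most $Ce^{-c\|u\|}$ under $P_\theta$, and that for every fixed $r$,
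$$P_\theta\big(\langle\theta/\|\theta\|,u\rangle\le-c\big)\ge c,\qquad P_\theta(s\ge c[\theta])\ge c,\qquad\int\|z\|^r\,dP_\theta\le C_r.\tag{9}$$
For given $u$, two slopes $\theta,\theta'$ disagree on an interval of values of $s$ of length at most $\|\theta-\theta'\|\|u\|$. They therefore disagree with probability at most $C\|\theta-\theta'\|$. In particular $R$ is Lipschitz.

**Proof of Lemma 7** The bounds on $R$ were just shown. Since $\mathbf P(s\le r\|u\|)\le Cr$, the first inclusion in (1) fails with probability at most $C/K_0$. For fixed $a$ and large $m$, with probability at least $1-Ce^{-ca}$ every set $D_j\times(0,a/m)$ contains a training example. Then every slope with $\|\theta\|\ge Ca/m$ misclassifies one of these examples. On any of them, every consistent unit vector has output at most $Ca/m$. Choose $a$ large and then $K_0$ large. ∎

We also need uniform estimates for the training sample. We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5.1). For a class of sets of finite VC dimension they state that, with probability tending to one, the empirical measure $\mathbf P_m$ satisfies
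$$|\mathbf P_m(S)-\mathbf P(S)|\le C\sqrt{\mathbf P(S)\log m/m}+C\log m/m\quad\text{for all }S\text{ in the class.}\tag{10}$$
Call $\boldsymbol z$ *tame* if (10) holds for all intersections of a half-space with a half-space or a ball, and if $\|z_i\|\le\ell$ and $s_i\ge m^{-2}$ for all $i$. The sample is tame with probability tending to one.

Let $\hat P_\theta$ be the uniform law on the training examples misclassified by $\theta$. For tame samples, large $m$ and $h>0$, (10) gives
$$\big||M(w)|-mR(\theta)\big|\le m^{-\varepsilon/3}\,mR_\rho(\theta),\tag{11}$$
$$|\hat P_\theta(S)-P_\theta(S)|\le m^{-\varepsilon/3}\quad\text{for }\theta\notin B\text{ and every half-space or ball }S.\tag{12}$$
By (12) and $\|z_i\|\le\ell$, *the bounds (9) also hold for $\hat P_\theta$ whenever $\theta\notin B$.*

Finally, suppose $i\in M(w)$. Then $R(\theta)\ge c[\theta]\ge cs_i/\ell$, while (10) gives $mR(\theta)\le C|M(w)|\log m$. So in every state, including $w=0$, example $i$ is selected with probability at most
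$$b(s_i):=\min\Big(1,\frac{C\ell\log m}{ms_i}\Big),\qquad\text{where}\quad\int_0^\infty b(s)e^{-cs}\,ds\le\frac\Lambda m.\tag{13}$$

### A.2 Proof of Lemma 8

We use Harris' theorem in the form given by Hairer and Mattingly (2011). Suppose that $QW\le aW+b$ with $W\ge0$ and $a<1$. Suppose also that $Q(v,\cdot)\ge c\nu$ on $\{W\le r\}$, for a probability measure $\nu$ and some $r>2b/(1-a)$. Then $Q$ has a unique invariant law $\pi$, we have $\pi(W)<\infty$, and
$$|Q^j\psi(v)-\pi(\psi)|\le Ce^{-cj}(1+W(v))\quad\text{whenever }|\psi|\le1+W .$$
It suffices to verify the minorisation for some power of $Q$, because all powers satisfy the drift condition with the same ratio $b/(1-a)$.

*Drift.* We have $q(v,v+u)\le Ce^{-c\|u\|}$, and the mean of $\langle v/\|v\|,u\rangle$ is at most $-c$. The increment $\|v+u\|-\|v\|$ is bounded in absolute value by $\|u\|$, and from above by $\langle v/\|v\|,u\rangle+\|u\|^2/(2\|v\|)$. It therefore has uniformly exponential tails, and mean at most $-c/2$ for large $\|v\|$. A second order expansion gives the drift condition for $W(v)=e^{\gamma\|v\|}$ with small $\gamma>0$.

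*Minorisation.* Call a step $u$ from $v$ *admissible* if $u\in\pm D$ and $\langle v,u\rangle<0$. A path of admissible steps remains admissible when its vertices are slightly perturbed, and $q$ is bounded below on the perturbed steps. Let $O_j$ be the open set of points from which $0$ can be reached in exactly $j\ge1$ admissible steps. Before a final step from $-u$ to $0$ we may insert the steps $(1+\xi)u$ and $-(1+\xi)u$, for small $\xi>0$. Hence $O_j\subseteq O_{j+2}$.

We claim that every $v\ne0$ lies in some $O_j$ with $j$ even. Choose $u\in D$ such that $\langle v,u\rangle/\|u\|^2$ is not an integer. Admissible steps $\pm u$ lead from $v$ into the slab
$$\{v':-\|u\|^2<\langle v',u\rangle<0\}.$$
In the slab, the step $u$ followed by a step close to $-u$ is admissible and produces any sufficiently small displacement. Thus any two points of the slab are joined by an even number of admissible steps. The slab contains $-(1-\xi)u\in O_1$. It also contains $-\xi u$, which lies in $O_2$ by the steps $u$ and $-(1-\xi)u$. Both parities are available, and the claim follows.

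Consequently every compact $E\subseteq\mathbb R^k\setminus\{0\}$ lies in a single $O_j$. By compactness, $q_j(v,v')\ge c$ for all $v\in E$ and all $v'$ in a ball around $0$. From any point of $\{W\le r\}$, one step leads into a suitable compact $E$ with probability at least $1/2$, since $q(v,v+u)\le Ce^{-c\|u\|}$. This gives the minorisation for $Q^{j+1}$.

The function $q(\cdot,0)$ is bounded and $q_L(\cdot,0)=Q^{L-1}q(\cdot,0)$, so $q_L(v,0)\to\pi_0<\infty$. By invariance $\pi_0=\int q_j(v,0)\pi(dv)$ for every $j$. Choosing $E$ with $\pi(E)>0$ shows that $\pi_0>0$. ∎

### A.3 Proof of Lemma 9

**Part (b).** We integrate over $z_L=(u,s)$ first. For fixed $s\le\ell$, the condition $\theta_L\in A$ confines $u$ to a set of volume at most $(h+L\ell)^k|A|$. On the support of $\varphi(\theta,\cdot)$ we have $f\le Ce^{-cs/[\theta]}$, and $\int_0^\infty e^{-cs/[\theta]}ds\le CR(\theta)$. The integral over $z_L$ is thus at most $C(h+L\ell)^k|A|$. Each earlier factor integrates to at most one.

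**Part (c).** Write $h=h_m$, and denote the successive iterates by $(v^{(l)},h^{(l)})$. As variables of integration take $v^{(1)},\dots,v^{(L-1)}$, the numbers $\sigma_l=hs_l$, and $\vartheta=\theta_L\in A$. Then $G_A/(h^k|A|)$ is the average over $\vartheta\in A$ of
$$\int\Big(\frac{h^{(L)}}h\Big)^k\prod_{l=1}^L\frac{f(u_l,\sigma_l/h)\,\varphi(\theta_{l-1},z_l)}h\ dv^{(1)}\cdots dv^{(L-1)}\,d\sigma_1\cdots d\sigma_L ,$$
where $u_l=v^{(l)}-v^{(l-1)}$, $v^{(0)}=v_m$ and $v^{(L)}=h^{(L)}\vartheta$.

Consider any sequence of points $\vartheta\in A$. We have $h^{(l)}/h\to1$, and $v^{(L)}\to0$ because $h\rho\to0$. If $v^{(l-1)}\neq0$, dominated convergence gives $hR_\rho(\theta_{l-1})\to Z(v^{(l-1)})$. So the $l$-th factor converges almost everywhere to the density (3) at $v^{(l-1)}$, with $v^{(0)}=v$ and $v^{(L)}=0$ in the limit.

On the support of the integrand, for large $m$, we have $h\le h^{(l)}\le2h$, $\|\theta_{l-1}\|\le1$ and $\sigma_l\le\|v^{(l-1)}\|\|u_l\|$. The $l$-th factor is therefore at most
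$$\frac C{\|v^{(l-1)}\|}\exp\Big(-c\|u_l\|-\frac{c\sigma_l}{\|v^{(l-1)}\|}\Big).$$
After changing constants we may replace $v^{(0)}$ and $v^{(L)}$ here by their limits. The product of these bounds is then a fixed integrable function. By dominated convergence the integral tends to $q_L(v,0)$.

**Part (a).** Let
$$Y_w:=m^{-L}\sum_{i_1,\dots,i_L=1}^mF_w(z_{i_1},\dots,z_{i_L}).$$
For a tame sample, a tuple contributes exactly if it is a possible sequence of $L$ updates from $w$ that ends in $A$. Its contribution is $\prod_l(mR_\rho(\theta_{l-1}))^{-1}$, while its probability under the algorithm is $\prod_l|M(w_{l-1})|^{-1}$. By (11), the first probability in (a) is at most $(1+Cm^{-\varepsilon/3})Y_w$ and the second is at least $(1-Cm^{-\varepsilon/3})Y_w$. Part (b) gives $G_A\le\Lambda\mu$ on $\mathcal W$. It therefore suffices to prove that, with probability tending to one,
$$\sup_{w\in\mathcal W}|Y_w-G_A(w)|\le2m^{-\varepsilon/3}\mu.\tag{14}$$

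*Step 1: reduction to finitely many functions.* Take a net in $\mathcal W$ of mesh $m^{-\Gamma}$ with polynomially many points, where $\Gamma$ is a large constant, and put $\xi:=m^{6-\Gamma}$. Suppose $w'\in\mathcal W$ is within $m^{-\Gamma}$ of a net point $w$. If the same $L$ steps of length at most $\ell$ are applied to both, corresponding slopes differ by at most $\xi$, because $h\ge m^{-2}$ and $H\le m$.

Define $F_w^\pm$ like $F_w$ with two changes. The faces of $A$ are moved outwards, or inwards, by $2\xi$, and $\varphi$ is replaced by
$$\varphi^\pm(\theta,z):=(1\pm C\xi/\rho)\,\frac{\mathbf I\{\langle\theta,u\rangle+s\le\pm\xi\ell,\ \|z\|\le\ell\}}{R_\rho(\theta)} .$$
Since $R$ is Lipschitz, $F_w^-\le F_{w'}\le F_w^+$. If $\varphi^+\ne0$, then $s\le\ell([\theta]+\xi)\le C\ell R_\rho(\theta)$. This gives a majorant that does not depend on the state:
$$\varphi^\pm(\theta,z)\le a(s):=\frac{C\ell}{\max(s,\rho)},\qquad\int_0^\infty a(s)e^{-cs}ds\le\Lambda,\qquad a\le m\delta,\quad\delta:=C\ell m^{-\varepsilon}.$$
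For every $\theta$, the mean of $\varphi^+-\varphi^-$ is at most $C\xi\ell/\rho$. The two modified cubes differ in volume by at most $C\xi$. Exchanging one factor at a time gives
$$\mathbf E(F_w^+-F_w^-)\le\Lambda\xi(\rho^{-1}+H^k)\le\mu/m$$
for large $\Gamma$, since $\mu\ge m^{-2k}$.

Let $Y^\pm_w$ be the sums formed from $F_w^\pm$. We shall prove that, for each fixed even $r$,
$$\|Y_w^\pm-\mathbf EF_w^\pm\|_r\le\Lambda\mu m^{-\varepsilon/2},\tag{15}$$
where $\|\cdot\|_r$ is the $L^r$ norm over the draw of $\boldsymbol z$. By Markov's inequality, a deviation of $m^{-\varepsilon/3}\mu$ then has probability at most $\Lambda m^{-r\varepsilon/6}$. For large $r$, a union bound over the net yields (14).

*Step 2: a moment bound.* Put $\bar a:=a+\mathbf Ea$. Let $\Psi(z_1,\dots,z_j)$ have mean zero in each variable separately and satisfy $|\Psi|\le\prod_l\bar a(s_l)$. Write $\sum^*$ for a sum over distinct indices. Then
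$$\Big\|m^{-j}{\sum}^*\Psi(z_{i_1},\dots,z_{i_j})\Big\|_r\le\Lambda\delta^{j/2}.\tag{16}$$
To see this, expand the $r$-th power. A term has mean zero unless every index in it occurs at least twice, so only terms with $\nu\le jr/2$ different indices remain. For given $\nu$ there are at most $Cm^\nu$ of these. Each has absolute mean at most $m^{-jr}(2m\delta)^{jr-\nu}(\mathbf E\bar a)^\nu$. Their total is at most $\Lambda\delta^{jr-\nu}\le\Lambda\delta^{jr/2}$, which proves (16).

*Step 3: proof of (15).* Group the tuples $(i_1,\dots,i_L)$ by their pattern of coincidences. A pattern with $j$ different indices contributes $\delta^{L-j}m^{-j}\sum^*\Phi$, where $\Phi$ is $(m\delta)^{j-L}F_w^\pm$ with the appropriate arguments identified. Let $\mathbf E_l$ denote integration over the $l$-th of its $j$ variables. Then
$$0\le\Phi\le\prod_{l'}a(s_{l'}),\qquad\mathbf E_l\Phi\le\Lambda\mu\prod_{l'\ne l}a(s_{l'})\quad\text{for every }l.\tag{17}$$
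For the second bound, note that $u_l$ enters the final iterate with a positive integer coefficient. Given $s_l$ and the other variables, the condition on $\theta_L$ therefore confines $u_l$ to a set of volume at most $CH^k|A|\le\Lambda\mu$.

Now use Hoeffding's decomposition
$$\Phi=\sum_{J\subseteq\{1,\dots,j\}}\Psi_J,\qquad\Psi_J:=\prod_{l\in J}(\mathrm{id}-\mathbf E_l)\prod_{l\notin J}\mathbf E_l\ \Phi .$$
Each $\Psi_J$ depends only on the variables in $J$ and has mean zero in each of them. By (17), $|\Psi_J|\le\Lambda\mu\prod_{l\in J}\bar a(s_l)$ for proper subsets $J$. For the full set, the same bound holds without the factor $\Lambda\mu$. The empty set contributes $(1-O(1/m))\mathbf E\Phi$, and $\mathbf E\Phi\le\Lambda\mu$. Hence (16) gives
$$\Big\|m^{-j}{\sum}^*\Phi-\mathbf E\Phi\Big\|_r\le\Lambda\big(\mu\delta^{1/2}+\delta^{j/2}\big).$$
For $j=L$ we have $\mathbf E\Phi=\mathbf EF_w^\pm$. For $j<L$ we have $\delta^{L-j}\mathbf E\Phi\le\Lambda\mu\delta$. Summing over the patterns bounds the left side of (15) by $\Lambda(\mu\delta^{1/2}+\delta^{L/2})$. Since $\mu\ge m^{-2k}$ and $(L-1)\varepsilon/2\ge2k$, this proves (15). ∎

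### A.4 Proof of Lemma 10

We work with tame samples and write $\zeta_t:=w_{t+1}-w_t$. Since $\langle w_t,\zeta_t\rangle\le0$,
$$\|w_t\|^2\le\sum_{j<t}\|\zeta_j\|^2\le t\ell^2.\tag{18}$$
Thus $w_t\in\mathcal W$ for $1\le t\le\tau$ and large $m$. At a visit, $\|v_t\|\le C\rho H\le1$.

**Part (a).** Between two visits, the $u$-parts of the updates add up to a vector of length at most $C\rho H$. By (13), the conditional probability that a visit is followed by another within $L$ steps is at most
$$\omega:=\sum_{j=1}^L\sum_{i_1,\dots,i_j}b(s_{i_1})\cdots b(s_{i_j})\,\mathbf I\{\|u_{i_1}+\dots+u_{i_j}\|\le C\rho H\}.$$
We bound the mean of $\omega$ over the draw of $\boldsymbol z$. Consider a term with $\nu$ different indices. Since $b\le1$, repeated factors may be dropped. Integrating over one of the vectors $u_i$ first shows that the term has mean at most $C(\rho H)^k(\Lambda/m)^\nu$. There are at most $Cm^\nu$ such terms, so $\mathbf E\omega\le\Lambda n^{-3/4}$ by (2). Markov's inequality gives $\omega\le\Lambda n^{-3/4}$, for a larger $\Lambda$, with probability tending to one.

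We restrict attention to samples with this property for which, in addition, Lemma 9(a) holds for a cube of side $C\rho$ containing $B$. A visit $t>0$ that is not a return has $t>L$ and $\theta_{t-L},\dots,\theta_{t-1}\notin B$. By Lemma 9(a) and (b), this has probability at most $\Lambda n^{-3/4}$ for each $t$. Hence the expected numbers $N_{\rm vis}$ of visits and $N_{\rm ret}$ of returns satisfy
$$N_{\rm vis}\le\Lambda n^{1/4}+N_{\rm ret},\qquad N_{\rm ret}\le\omega N_{\rm vis}.$$
It follows that
$$N_{\rm vis}\le\Lambda n^{1/4},\qquad N_{\rm ret}\le\Lambda n^{-1/2}.\tag{19}$$

**Part (b).** We have
$$\|v+u\|^4\le\|v\|^4+4\|v\|^2\langle v,u\rangle+C(\|v\|^2\|u\|^2+\|u\|^4).$$
If $t<\tau$ is not a visit, (9) for $\hat P_{\theta_t}$ shows that the conditional mean increment of $\|v_t\|^4$ is at most $C-c\|v_t\|^3$. At a visit the increment is at most $\Lambda$. Summing over $t<\tau$ and using (19) gives
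$$\mathbf E_{\boldsymbol z}\sum_{t<\tau}\|v_t\|^3\le Cn.\tag{20}$$
A time $t\ge1$ can fail to be $\eta$-typical in three ways.

- By (20), the expected number of times with $\|v_t\|>1/\eta$ is at most $C\eta^3n$.
- If $t-1$ is not a visit, then $\|v_t\|<\eta$ has conditional probability at most $C\eta+2m^{-\varepsilon/3}$. Indeed, the first coordinate of $u$ must fall into an interval of length $2\eta$. It has bounded density under $P_\theta$, and (12) applies to the two bounding half-spaces. Times that follow a visit number $o(n)$ in expectation.
- If $\|\theta_t\|>1/\log m$, then $h$ increases by at least $c/\log m$ in conditional mean, by (9). As $h_\tau\le H$, the expected number of such times is at most $CH\log m=o(n)$.

This proves (b).

**Part (c).** By (18), Hölder's inequality, (9) and (19),
$$\mathbf E_{\boldsymbol z}h_\tau^{2k}\le(Kn)^{k-1}\,\mathbf E_{\boldsymbol z}\sum_{t<\tau}\|\zeta_t\|^{2k}\le Cn^k .$$

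For the second assertion we first identify the law of one update. Take any sequence of tame samples and of states with $v_m\to v\ne0$, $h_m\to\infty$ and $h_m\le H$. Their slopes lie outside $B$ for large $m$, by (2). Under $P_\theta$, the density of $(u,h_ms)$ converges almost everywhere to (3), and hence in total variation. By (12) and the Cramér–Wold theorem, the law of $(u,h_ms)$ under $\hat P_\theta$ converges weakly to the same limit. Its moments converge too, by (9) and $h_ms\le\|v_m\|\|u\|$.

Let $\psi$ be bounded and continuous on $\mathbb R^k\setminus\{0\}$. We extend all functions on this space by the value $0$ at the origin. By compactness, uniformly at $\eta$-typical times,
$$\mathbf E_{\boldsymbol z}[\psi(v_{t+1})\mid w_t]=Q\psi(v_t)+o(1),\qquad\mathbf E_{\boldsymbol z}[h_{t+1}^2-h_t^2\mid w_t]=\chi(v_t)+o(1).\tag{21}$$

Call a process $X_t$ *negligible* if $\mathbf E_{\boldsymbol z}\max_{t\le\tau}|X_t|=o(n)$. The process $\sum_{j<t}(\psi-Q\psi)(v_j)$ is the sum of three parts: a telescoping sum, a martingale with bounded increments, and the accumulated errors in the first relation of (21). By Doob's inequality and (b), its expected maximum is at most $C\eta n+o(n)$. Since $\eta$ is arbitrary, it is negligible.

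The kernel $Q$ preserves bounded continuous functions. Applying the above to $\psi,Q\psi,\dots,Q^{i-1}\psi$ shows that $\sum_{j<t}(\psi-Q^i\psi)(v_j)$ is negligible for every fixed $i$. Letting $i\to\infty$ and using Lemma 8 and (b), we find that
$$\sum_{j<t}\psi(v_j)-t\,\pi(\psi)\quad\text{is negligible.}\tag{22}$$
The function $\chi$ is continuous and satisfies $0\le\chi(v)\le C\|v\|$. By truncation and (20), (22) extends to $\psi=\chi$.

It remains to compare $h_t^2$ with $\sum_{j<t}\chi(v_j)$. We have
$$0\le h_{t+1}^2-h_t^2\le2\|v_t\|\|\zeta_t\|+\|\zeta_t\|^2 .$$
The conditional second moment of this increment is at most $\Lambda$ at visits and at most $C(1+\|v_t\|^2)$ at other times. By (19), (20) and Doob's inequality, the martingale part of $h_t^2$ is negligible. At $\eta$-typical times, the conditional mean of the increment differs from $\chi(v_t)$ by $o(1)$, according to (21). By Hölder's inequality, (b), (19) and (20), the differences at all other times have expected total at most $C\eta^{2/3}n+o(n)$. Hence $h_t^2-\sum_{j<t}\chi(v_j)$ is negligible, and by (22) so is $h_t^2-\beta t$. ∎

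### A.5 Proof of Corollary 6

By Lemma 7 we may assume (1). Given $\boldsymbol z$, the slopes of the $N$ outputs are independent and identically distributed in $\Theta$. Let $\eta_m$ be the largest difference, over half-spaces of $\mathbb R^k$, between their empirical law and the uniform law on $\Theta$. Theorem 4 and the Vapnik–Chervonenkis theorem give $\eta_m\to0$ in probability.

Both laws are supported in the ball of radius $K_0/m$, so their means differ by at most $2K_0\eta_m/m$. The unit vector with slope $\theta\in\Theta$ is $(\theta,1)+O(m^{-2})$. Hence
$$\|\hat w-w_{\rm cm}\|\le2K_0\eta_m/m+O(m^{-2}).$$
This proves the first claim. The second follows from the bound on disagreement in Appendix A.1.

For the third claim, fix $u\neq0$ and let $\Phi_u$ be the distribution function of $\langle\theta,u\rangle$ for $\theta$ uniform on $\Theta$. The vote and the Bayes strategy can disagree at $(u,s)$ only if
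$$|\Phi_u(-s)-\tfrac12|\le\eta_m':=\eta_m+O(m^{-2}).$$
By the Brunn–Minkowski inequality, $\Phi_u^{1/k}$ is concave on the range of $\langle\theta,u\rangle$. This range is an interval of length at most $2K_0\|u\|/m$, and $\Phi_u=1$ at its right end. Within it, $\Phi_u^{1/k}$ therefore has slope at least $cm/(K_0\|u\|)$ wherever $\Phi_u\le3/4$. For $\eta'_m\le1/4$, the values of $s$ in question thus lie in an interval of length at most $CK_0\eta_m'\|u\|/m$. Integrating against $f\le Ce^{-c\|u\|}$ bounds the probability of disagreement by $CK_0\eta'_m/m$. ∎
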